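# The cost of an unknown noise function in learning sequence-function relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of sequence-function relationships can be fit to massively parallel data by maximizing mutual information, which requires no knowledge of the experimental noise. Atwal and Kinney showed that the resulting constraints are never tighter than those of correctly specified likelihood, and that they vanish exactly along diffeomorphic modes. Here we determine how much weaker they can be in the remaining directions. For linear models and log-concave libraries, the $j$-th largest relative increase in variance is $O(j^{-5}\log^2 j)$, whatever the true model and the number of parameters. The noise function enters this bound only through the logarithm of the ratio of its peak to its mean Fisher information. An explicit library attains the rate, including the logarithmic factor. For activities with $k\ge2$ components, the optimal exponent changes from $5$ to $(k+1)/(k-1)$.

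## 1 Introduction

A massively parallel experiment assigns noisy measurements to a large library of sequences. From these data one hopes to learn how a biochemical activity depends on sequence. The noise is rarely known well enough for likelihood to be trusted, and maximizing mutual information avoids the need to model it [1–3]. How much precision is given up in return?

Atwal and Kinney [1] addressed this question by comparing the Hessians of the two objective functions. They found that likelihood is always at least as constraining, and that the directions left free by mutual information are exactly the diffeomorphic modes. They expected the two constraints to be of similar size in all other directions, and verified this for a Gaussian library. Their general result, however, puts no upper bound on the loss. Nor would a constant bound in each direction settle the matter: in a model with hundreds of parameters, it would allow the error ellipsoid to be exponentially larger in volume.

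We strengthen their comparison in three steps. First, for log-concave libraries, we bound the entire spectrum of one Hessian relative to the other. The bound is summable, so the total loss does not grow with the number of parameters. Next we treat vector-valued activities. Finally, we work through three libraries which show that the rates cannot be improved.

This problem has a counterpart in statistics, where the negative Hessian of mutual information appears as the efficient information of a single- or multi-index model [4,5]. Nothing is lost there when the conditional mean of the covariates is linear in the index [6]. In high dimensions such linearity holds approximately for *most* indices, under moment and density assumptions [7,8]. Our bounds hold for *every* index, including those for which linearity fails badly. When the Fisher information is constant, a universal bound on the single worst direction follows from standard estimates for planar log-concave densities, and we do not claim that case as new. To our knowledge, the decay of the spectrum and its dependence on the noise function have not been obtained before.

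## 2 Error bars from likelihood and mutual information

### 2.1 The two Hessians

As in the worked example of [1], a sequence is a vector $S\in\mathbb R^D$ drawn from a library with a density. Its activity is $R=\theta_0+\theta\cdot S$, and the true $\theta$ is nonzero. A measurement $M$ is drawn from a noise function $\pi(M|R)$ with Fisher information $J(R)$. Brackets denote averages over the library at the true parameters.

A direction $v$ in parameter space changes the activity at the rate $V=\sum_i v_i\,\partial R/\partial\theta_i$. The Hessians $H$ of likelihood and $K$ of mutual information computed in [1] are

$$-v^{\top}Hv=\langle J(R)V^2\rangle,\qquad -v^{\top}Kv=\langle J(R)\operatorname{var}(V|R)\rangle. \tag{1}$$

Our results concern these two quadratic forms. The comparison in [1] states that $-H\succeq-K\succeq0$, and that the kernel of $K$ consists of the diffeomorphic modes. Here these are the directions with $V=a+bR$.

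### 2.2 Excess variances

The two methods can only be compared on combinations of parameters that diffeomorphic modes leave unchanged. For such combinations, the precision of likelihood is given by the form

$$\min_{a,b}\,\langle J(R)(V-a-bR)^2\rangle. \tag{2}$$

Complete $R$ to affine coordinates $(R,X)$ on sequence space. Modulo diffeomorphic modes, every direction has $V=v\cdot X$ for a unique $v\in\mathbb R^{D-1}$. Let $g(r)$ and $\Sigma(r)$ be the mean and covariance of $X$ given $R=r$. Let $\nu$ be the distribution of $R$ reweighted by $J/\langle J\rangle$.

After division by $\langle J\rangle$, the second form in Eq. (1) becomes $\mathcal K$ and the form in Eq. (2) becomes $\mathcal K+\mathcal G$, where

$$\mathcal K(v)=\langle v^{\top}\Sigma v\rangle_\nu,\qquad \mathcal G(v)=\min_{\ell\ \mathrm{affine}}\big\langle(v\cdot g-\ell)^2\big\rangle_\nu. \tag{3}$$

We call the eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$ of $\mathcal G$ relative to $\mathcal K$ the *excess variances*. Along the $j$-th common axis of the two error ellipsoids, mutual information gives $1+\mu_j$ times the variance given by likelihood with the correct noise function. In this language, the result of [1] is that $0\le\mu_j<\infty$.

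## 3 The spectrum of excess variances

### 3.1 Libraries and noise functions

No upper bound holds for arbitrary libraries. Let $R,Z_1,Z_2,\dots$ be independent standard Gaussians, take $J=1$, and set $X_i=h_{i+1}(R)+\epsilon Z_i$, where $h_i$ are the orthonormal Hermite polynomials. Then every $\mu_j$ equals $\epsilon^{-2}$.

We therefore assume that the library has a log-concave density. Examples include Gaussians, products of one-dimensional log-concave distributions, and uniform distributions on convex bodies. The class is closed under Boltzmann selection with a convex energy.

We say that an experiment has *range* $T\ge1$ if there is a log-concave function $q$ with

$$J\le q,\qquad 0<\langle q\rangle\le e^{T-1}\langle J\rangle<\infty. \tag{4}$$

Taking $q$ constant shows that every informative noise function with bounded Fisher information has range $1+\log(\sup J/\langle J\rangle)$. If $J$ is itself log-concave, one can take $T=1$. This covers additive noise of finite Fisher information, as well as the logistic selection model of [1].

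Below, $C$ and $c$ denote positive constants that may change from line to line. They are universal for scalar activities and otherwise depend only on $k$.

### 3.2 Scalar activities

Our main result is the following. *For every log-concave library, in any dimension, every true model, and every noise function of range $T$,*

$$\mu_j\le C\begin{cases}(T/j)^2, & j\le T,\\[3pt] (T/j)^5\log^2(ej/T), & j\ge T.\end{cases} \tag{5}$$

*Conversely, for every $j$ there is an experiment with a log-concave library and $J\equiv1$ in which*

$$\mu_j\ge c\,j^{-5}\log^2(ej). \tag{6}$$

*Whenever $T\ge Cj\log(ej)$, there is an experiment with a log-concave library and range $T$ in which*

$$\mu_j\ge c\,(T/j)^2. \tag{7}$$

Eq. (5) is thus optimal in $j$ for each fixed $T$, and optimal in $T$ for each fixed $j$. It is proved in Appendices A and B. The examples appear in Section 4.

Summing Eq. (5) gives

$$\sum_j\mu_j\le CT^2,\qquad \sum_j\log(1+\mu_j)\le CT. \tag{8}$$

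The variance ratio averaged over the $D-1$ axes is therefore $1+O(T^2/D)$. The volumes of the two error ellipsoids differ by at most a factor $e^{CT}$, however large $D$ is. For $0<\epsilon\le1$, the number of axes with excess variance above $\epsilon$ is at most $CT\epsilon^{-1/5}\log^{2/5}(e/\epsilon)$.

The reason is geometric. The curve of conditional means $g(r)$ can bend only where the log density of $R$ bends. The log density is a single concave function, and its limited supply of curvature must be shared among all directions in sequence space.

### 3.3 Vector-valued activities

Activities with several components were considered in [2]. Let $R\in\mathbb R^k$ be an affine function of $S$ of rank $k$. Suppose that its Fisher information matrix is $q(R)J_0$, where $J_0$ is positive definite, $q$ is log-concave, and $0<\langle q\rangle<\infty$. Additive noise is again an example.

The ordinary and efficient information [5] are given by Eq. (1) with $J$ replaced by $q$ and squares replaced by the quadratic form $J_0$. In Eq. (2), $a$ becomes a vector and $b$ a matrix. After $V$ is multiplied by $J_0^{1/2}$, these forms split into $k$ copies of those in Eq. (3), with $X\in\mathbb R^{D-k}$ and with $\nu$ weighted by $q$. Each eigenvalue is repeated $k$ times, which affects only constants.

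*Over all such experiments with log-concave libraries,*

$$\begin{aligned} c\,j^{-3}&\le\sup\mu_j\le C\,j^{-3}\log^5(ej), && k=2,\\ c\,j^{-\frac{k+1}{k-1}}&\le\sup\mu_j\le C\,j^{-\frac{k+1}{k-1}}, && k\ge3. \end{aligned} \tag{9}$$

See Appendix C for the upper bounds. The total excess variance is again bounded independently of $D$. The exponent changes because the set of attainable activities can now have a curved boundary. A similar boundary effect is known for the metric entropy of convex functions [9].

## 4 Worked examples: libraries that attain the bounds

The calculations for these examples are given in Appendix D. Each library is the exponential of a concave function restricted to a convex set, and so is log-concave.

### 4.1 Rarely encountered walls

Put $\Lambda=3+\log j$ and $z_i=(i-\frac12)/j$ for $i=1,\dots,j$. Take $J\equiv1$ and the library

$$f(r,x)\propto e^{-\sum_i x_i}\quad\text{on}\quad 0\le r\le1,\quad 0\le x_i\le\Lambda-|r-z_i|. \tag{10}$$

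Each upper wall removes a fraction of order $1/j$ of the sequences. The removed sequences lie a distance of order $\Lambda$ from the mean, so the wall puts a kink of size $\Lambda/j$ into $g_i$. This is the origin of the logarithm in Eq. (6).

### 4.2 Coordinates released one at a time

Put $n=j+2$, and let $\Lambda\ge\log n$ exceed a large constant. Define $z_l=(n\Lambda)^{-l}$ and $a_m(r)=(1-r/z_{m-1})_+$. On the set

$$0\le r\le1,\qquad |x_i|\le\frac1n+\frac{2\Lambda r}{z_i}\quad(i=1,\dots,n),$$

take $f\propto e^{-\phi}$, where

$$\phi(r,x)=\sum_{m=1}^n\max\Big\{44\Lambda a_m(r),\sum_{i\ge m}|x_i|\Big\}+\sum_{i=1}^n\max\{x_i,\,2\Lambda a_i(r)-x_i\}. \tag{11}$$

Choose $J$ so that $\nu$ is the law of $\xi z_l$, where $l$ is uniform on $\{1,\dots,n\}$ and $\xi$ is independent and uniform on $[1,2]$. This $J$ is realized by measuring $\int_0^R\sqrt J$ with standard Gaussian noise.

When $R\in[z_l,2z_l]$, coordinate $l$ is displaced by order $\Lambda$ standard deviations, while the others stay near zero. The range is at most $Cn\Lambda$, and this leads to Eq. (7).

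### 4.3 Caps on a ball

For $k\ge2$, put $n=j+k+1$. Choose $n$ disjoint caps of the unit ball, with unit normals $u_i$ and height $\delta=c\,n^{-2/(k-1)}$. Let $h_i(r)=(u_i\cdot r-1+\delta)_+/\delta$. The lower bounds in Eq. (9) come from $q\equiv1$ and

$$f(r,x)\propto e^{-\sum_i x_i}\quad\text{on}\quad |r|\le1,\quad x_i\ge h_i(r). \tag{12}$$

## 5 Discussion

For log-concave libraries, ignorance of the noise function is appreciably costly in only a few directions beyond the diffeomorphic modes. The number of such directions does not grow with the size of the model.

Several questions remain open. We have not optimized the constants or closed the logarithmic gap at $k=2$. Nor have we shown that the dependence on $T$ in Eq. (5) is optimal when $j$ exceeds $T/\log T$. Like the comparison in [1], ours concerns large-sample error bars, and it does not address how to estimate mutual information from finite data. Nonlinear biophysical models and discrete sequence libraries will require new arguments, since convexity is used throughout.

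## Appendix A: Conditional moments of a log-concave library

We use two standard facts. Marginals of log-concave functions are log-concave [10]. A log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Z|>z)\le e^{1-z}$ [11].

### A.1 Two inequalities

Let $(R,X)$, with $R\in\mathbb R^k$, have a log-concave density $f$. Write $p=e^{-\psi}$ for the density of $R$ and $U$ for the interior of its support. All activities below lie in $U$. Define

$$\sigma_v(r)^2=v^{\top}\Sigma(r)v,\qquad s(r)=\max_{|v|=1}\sigma_v(r),\qquad \omega(\eta)=\eta\log(e+1/\eta).$$

The function $\omega$ is increasing, with $\omega(0)=0$.

For a convex combination $r=\sum_i\alpha_ir_i$, call $\eta=\sum_i\alpha_i\psi(r_i)-\psi(r)\ge0$ its *gap*. We claim that

$$\Big|\sum_i\alpha_ig(r_i)-g(r)\Big|\le C\,s(r)\,\omega(\eta). \tag{13}$$

We also claim that if $r=\alpha r'+(1-\alpha)r''$ with $0\le\alpha\le1$, and the values of $\psi$ at these three points differ by at most $\Delta$, then

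$$\alpha\,\sigma_v(r')\le C(1+\Delta)\,\sigma_v(r). \tag{14}$$

Fix $v\neq0$. The function $G(r,z)=\int f(r,x)\mathbf 1\{v\cdot x\ge z\}\,dx$ is log-concave. For $y>\psi(r)$, let $Q(r,y)$ be the largest $z$ with $G(r,z)\ge e^{-y}$. The condition $z\le Q(r,y)$ is equivalent to $\log G(r,z)+y\ge0$, so $Q$ is concave. Hence

$$F_v(r,y)=\int_0^\infty Q(r,y+u)\,e^{-u}\,du$$

is concave on $\{y\ge\psi(r)\}$. The value $F_v(r,\psi(r)+\eta)$ is the mean of $v\cdot X$ over its upper tail of probability $e^{-\eta}$, conditional on $R=r$. In particular, $F_v(r,\psi(r))=v\cdot g(r)$.

Let $Z$ be $v\cdot X$ standardized under this conditional law. For an event $A$ of probability $\beta$,

$$\mathbb E\big[|Z|\mathbf 1_A\big]\le\int_0^\infty\min(\beta,e^{1-z})\,dz=\beta\big(2+\log(1/\beta)\big).$$

When $\eta\ge1$, apply this to the upper tail. When $\eta\le1$, use $\mathbb EZ=0$ and apply it to the complement, which has probability at most $\eta$. In both cases,

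$$0\le F_v(r,\psi(r)+\eta)-v\cdot g(r)\le C\,\sigma_v(r)\,\omega(\eta). \tag{15}$$

Concavity gives $\sum_i\alpha_i\,v\cdot g(r_i)\le F_v(r,\psi(r)+\eta)$, where $\eta$ is the gap. Using Eq. (15) and maximizing over unit vectors $v$ proves Eq. (13).

Next, $d=F_v+F_{-v}$ is concave, nonnegative, and nondecreasing in $y$. At $y=\psi(r)+\log2$ it equals twice the conditional mean absolute deviation of $v\cdot X$ from its median. This value is at least $\sigma_v(r)/2$, because the conditional density is at most $1/\sigma_v(r)$. With $y=1+\max\{\psi(r),\psi(r'),\psi(r'')\}$, we obtain

$$\tfrac12\alpha\,\sigma_v(r')\le\alpha\,d(r',y)\le d(r,y)\le C(1+\Delta)\,\sigma_v(r),$$

which is Eq. (14).

### A.2 Reduction to an approximation problem

Reweight the library by $q(R)$. This preserves log-concavity, and it preserves the conditional laws of $X$ wherever $q>0$. We may thus assume that $\nu\le e^{T-1}p$. In the setting of Section 3.3, we may assume that $\nu=p$.

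Now fix $j$, and keep only the $j$ linear functions of $X$ given by the leading eigenvectors. The pair $(R,X)$ remains log-concave. After normalization,

$$X\in\mathbb R^j,\qquad \langle\Sigma\rangle_\nu=\mathrm{Id},\qquad \mathcal G(v)\ge\mu_j|v|^2. \tag{16}$$

Subtracting an affine function of $R$ from $X$ changes none of this.

Suppose that $\tilde g$ is affine on each of at most $j/(2k+2)$ measurable pieces and is zero elsewhere. Its values span a space of dimension at most $j/2$. Every unit vector $v$ orthogonal to that space satisfies $\mu_j\le\langle(v\cdot(g-\tilde g))^2\rangle_\nu$. Summing over an orthonormal basis of such vectors gives

$$\mu_j\le\frac2j\,\big\langle|g-\tilde g|^2\big\rangle_\nu. \tag{17}$$

## Appendix B: Derivation of Eq. (5)

### B.1 Log-odds coordinates

Let $u=\Pr(R\le r)$ and $t=\log[u/(1-u)]$, and write $r_t$ for the corresponding activity. Under $p$, the variable $t$ has density at most $e^{-|t|}$.

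As a function of $u$, the density $p$ has derivative $-\psi'$ and is therefore concave (see [12]). Since it is also positive,

$$-\frac{p}{1-u}\le\frac{dp}{du}\le\frac pu.$$

Put $w=dr_t/dt=u(1-u)/p$. Using $du/dt=u(1-u)$, we find that both $d\log p/dt$ and $d\log w/dt$ lie in $[-u,1-u]$ almost everywhere. Integration gives

$$|\psi(r_t)-\psi(r_{t'})|\le|t-t'|,\qquad w(t)\le e^{|t-t'|}w(t'),\qquad w(t)\le2w(0). \tag{18}$$

Define blocks $B_l=[r_l,r_{l+1}]$ for integer $l$. Adjacent blocks have lengths within a factor $e$ of each other. For $r,r'\in B_l$, apply Eq. (14) with $r''=r_{l-1}$ or $r''=r_{l+2}$. Here $\alpha\ge1/(1+e)$ and $\Delta\le3$, so

$$\sigma_v(r')\le C\sigma_v(r)\qquad(r,r'\in B_l). \tag{19}$$

For $t\ge0$, Eq. (18) also shows that

$$r_0=\alpha r_t+(1-\alpha)r_{-1}\quad\text{with}\quad\alpha\ge\frac{c}{1+t}. \tag{20}$$

The mirror statement holds for $t\le0$. Eq. (14) then gives

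$$s(r_t)\le C(1+|t|)^2s(r_0). \tag{21}$$

### B.2 The tails

Since $\nu\le e^{T-1}p$, the region $|t|\le T+1$ carries at least half of $\nu$. On this region, iterating Eq. (19) gives $\sigma_v\ge e^{-CT}\sigma_v(r_0)$. Eq. (16) therefore implies that $s(r_0)\le e^{CT}$.

Choose an integer $\tau$ with $T\le\tau\le CT$ and $e^Ts(r_0)^2\le e^{\tau/2}$. For every $a\ge0$,

$$\int_{|t|\ge\tau+a}(1+|t|)^4s(r_0)^2\,d\nu\le Ce^{-a/2}. \tag{22}$$

Let $a_l$ be the distance from $[l,l+1]$ to $[-\tau,\tau]$. Then

$$\nu(B_l)\sup_{B_l}s^2\le Ce^{-a_l/2}. \tag{23}$$

For $a_l=0$ this follows from Eqs. (16) and (19). For $a_l>0$ it follows from Eqs. (21) and (22).

Subtract an affine function of $R$ from $X$ so that $g(r_{-\tau})=g(r_\tau)=0$. Gaps on $[r_{-\tau},r_\tau]$ are at most $2\tau$, so Eq. (13) gives

$$|g(r_t)|\le C\tau\,s(r_t)\qquad(|t|\le\tau). \tag{24}$$

For $t\ge\tau$, apply Eq. (13) to the combination in Eq. (20):

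$$\alpha|g(r_t)|\le|g(r_0)|+|g(r_{-1})|+C(1+t)s(r_0)\le C(1+t)s(r_0).$$

The case $t\le-\tau$ is symmetric. Together with Eq. (22), this yields

$$\int_{|t|\ge\tau+a}|g|^2\,d\nu\le Ce^{-a/2}. \tag{25}$$

### B.3 Large $j$

Let $n\ge1$ be an integer and $A=\lceil10\log n\rceil$. To each block inside $|t|\le\tau+A$ assign the number $n_l=\lceil ne^{-a_l/10}\rceil$.

By Eq. (18), $|\psi'|\le1/w\le e/|B_l|$ on $B_l$. Cut this block into $n_l$ equal lengths. Cut it again wherever the monotone function $\psi'$ crosses one of the levels that divide $[-e/|B_l|,e/|B_l|]$ into $n_l$ equal parts. This produces at most $2n_l$ intervals. On each interval, every gap is at most the length times the oscillation of $\psi'$ in the interior, and hence at most $2e/n_l^2$.

Let $\tilde g$ interpolate $g$ linearly on these intervals and vanish elsewhere. The number of pieces is at most $\sum_l2n_l\le C_1Tn$, for a universal constant $C_1\ge1$. By Eq. (13), on $B_l$,

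$$|g-\tilde g|\le C\,s\,e^{a_l/5}\,n^{-2}\log(en).$$

Eqs. (23) and (25) now give

$$\big\langle|g-\tilde g|^2\big\rangle_\nu\le C\,\frac{\log^2(en)}{n^4}\sum_l e^{-a_l/2+2a_l/5}+\frac{C}{n^5}\le CT\,\frac{\log^2(en)}{n^4}.$$

If $j\ge4C_1T$, take $n=\lfloor j/(4C_1T)\rfloor$. There are at most $j/4$ pieces, and Eq. (17) gives $\mu_j\le C(T/j)^5\log^2(ej/T)$.

### B.4 Small $j$

Suppose that $j<4C_1T$. Eq. (16) implies that $\langle s^2\rangle_\nu\le\langle\operatorname{tr}\Sigma\rangle_\nu=j$.

If $j\ge4$, divide $[-\tau,\tau]$ into $\lfloor j/4\rfloor$ equal intervals of $t$. Let $\tilde g$ interpolate $g$ on each, linearly in $r$, and vanish elsewhere. Gaps are at most $16\tau/j$, a quantity bounded below by a positive constant. Eq. (13) therefore gives

$$|g-\tilde g|\le C(T/j)\,s\qquad(|t|\le\tau).$$

If $j<4$, the same bound holds with $\tilde g=0$, by Eq. (24). In either case, Eqs. (17) and (25) give

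$$\mu_j\le\frac Cj\Big[\frac{T^2}{j^2}\,j+1\Big]\le C\,\frac{T^2}{j^2}.$$

The two branches of Eq. (5) are comparable when $T\le j\le4C_1T$, so the proof is complete.

## Appendix C: Derivation of the upper bounds in Eq. (9)

We need two further published results.

- A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at least $c$ on $|r|\le1/9$, and at most $Ce^{-c|r|}$ everywhere [11,13].
- For a bounded open convex set $W\subset\mathbb R^k$ and $x\in W$, let $\mathcal M(x)=W\cap(2x-W)$ be the Macbeath region. The set of $x$ with $|\mathcal M(x)|\le\epsilon|W|$ has volume at most $C\epsilon^{2/(k+1)}|W|$ [14].

### C.1 Affine approximation

Suppose that the left side of Eq. (13) is at most $\epsilon$ for all convex combinations in a bounded convex set. Then $g$ is within $C\epsilon$ of an affine function on that set.

To see this, work in the affine hull of the set and choose an inscribed simplex with at least half the supremal volume. Let $\ell$ interpolate $g$ at its vertices, so that $|g-\ell|\le\epsilon$ on the simplex. Any point $r$ of the set has barycentric coordinates of absolute value at most $2$. If $z$ is the centroid of the simplex and $\alpha=1/(2k+3)$, then $\alpha r+(1-\alpha)z$ lies in the simplex. Hence $\alpha|g(r)-\ell(r)|\le3\epsilon$.

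Now standardize $R$ and put $\psi_0=\psi-\inf\psi$. Then $\psi_0\le C$ on $|r|<1/9$, while $|r|\le C(1+\psi_0)$ and $p\le Ce^{-\psi_0}$ throughout $U$.

By Eq. (14), each $\sigma_v$ varies by a bounded factor on $|r|\le1/18$. Eq. (16) thus gives $s\le C$ on this ball. By the preceding paragraph, we can subtract an affine function so that $|g|\le C$ there as well.

Any $r\in U$ satisfies $0=\alpha r+(1-\alpha)r''$ for some $r''$ in the ball and some $\alpha\ge c/(1+\psi_0(r))$. Eqs. (13) and (14) then imply

$$s(r)+|g(r)|\le C(1+\psi_0(r))^2. \tag{26}$$

### C.2 Covering a level set

Fix an integer $m\ge1$ and let $W=W_m=\{r\in U:\psi_0(r)<m\}$. We use the standard packing argument for Macbeath regions (see [14]). Write $\mathcal M(x,\lambda)$ for $\mathcal M(x)$ scaled by $\lambda$ about $x$. Choose a maximal family of centers for which the sets $\mathcal M(x,1/5)$ are disjoint.

The corresponding regions $\mathcal M(x,1/2)$ cover $W$. Indeed, for any $y\in W$ there is a center $x$ with $x+a/5=y+b/5$, where $x\pm a$ and $y\pm b$ lie in $W$. The midpoint of $x+a$ and $y-b$ is $x+3(y-x)$. The midpoint of $x-a$ and $y+b$ is $x-2(y-x)$. Both lie in $W$, so $y\in\mathcal M(x,1/2)$.

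Say that a center has level $l\ge0$ if $2^{-l-1}<|\mathcal M(x)|/|W|\le2^{-l}$. Let $z=x+a/5\in\mathcal M(x,1/5)$. If $z\pm b\in W$, then

$$x\pm\tfrac56b=\tfrac56(z\pm b)+\tfrac16(x-a)\in W.$$

Thus $|\mathcal M(z)|\le(6/5)^k|\mathcal M(x)|$. Disjointness and the volume bound quoted above now show that there are at most $C2^{\gamma l}$ centers of level $l$, where

$$\gamma=\frac{k-1}{k+1}.$$

### C.3 Subdividing the regions

We subdivide each region by a version of Dudley's construction [15]. By John's theorem, there are affine coordinates in which $\mathcal M(x)$ lies between concentric balls of radii $1$ and $\sqrt k$. Since $0\le\psi_0/m\le1$ there, subgradients of $\psi_0/m$ on $\mathcal M(x,1/2)$ have norm at most $2$. Let $\zeta(r)$ be the subgradient of least norm.

Given $\delta\le1$, group the points of $\mathcal M(x,1/2)$ according to which cube of a grid of side $\delta$ contains $r+\zeta(r)$. There are at most $C\delta^{-k}$ groups. For $r,r'$ in the same group,

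$$0\le\frac{\psi(r')-\psi(r)}m-\zeta(r)\cdot(r'-r)\le(\zeta(r')-\zeta(r))\cdot(r'-r)\le\frac{k\delta^2}{4}.$$

By convexity, the outer bounds extend to all $r'$ in the convex hull of the group. Gaps on that hull are therefore at most $Cm\delta^2$. Eqs. (13) and (26), together with Section C.1, give an affine approximation to $g$ on the group with uniform error at most $Cm^3\delta^2\log(e/\delta)$.

Fix an integer $b\ge0$ and put $\kappa=k/(k+4)$. Use $\delta=2^{-(b-l)/(k+4)}$ on regions of level $l\le b$, resolving overlaps arbitrarily. Set $\tilde g=0$ on the rest of $W$. The number of pieces is at most

$$C\sum_{l\le b}2^{\gamma l+\kappa(b-l)},$$

and

$$\frac1{|W|}\int_W|g-\tilde g|^2\,dr\le Cm^6\Big[2^{-b}\sum_{l\le b}2^{\gamma l+\kappa(b-l)}(b-l+1)^2+\sum_{l>b}2^{-(1-\gamma)l}\Big].$$

For $k\ge3$ we have $\gamma>\kappa$, so these two bounds are at most $C2^{\gamma b}$ and $Cm^62^{-(1-\gamma)b}$. For $k=2$ we have $\gamma=\kappa=1/3$, and they are at most $C(b+1)2^{b/3}$ and $Cm^6(b+1)^32^{-2b/3}$.

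Given a budget of $P\ge0$ pieces, take the largest admissible $b$, or $\tilde g=0$ if there is none. The mean squared error on $W_m$ is then at most $Cm^6E(P)$, where

$$E(P)=\begin{cases}(1+P)^{-2}\log^5(e+P),&k=2,\\ (1+P)^{-2/(k-1)},&k\ge3.\end{cases}$$

Finally, let $P=j/(4k+4)$. On the layer $m-1\le\psi_0<m$, use the approximation built for $W_m$ with budget $P/m^2$. There are at most $2P$ pieces in all. On this layer $p\le Ce^{-m}$. Moreover, $|W_m|\le Cm^k$ and $E(P/m^2)\le m^4E(P)$. Hence

$$\big\langle|g-\tilde g|^2\big\rangle_\nu\le C\sum_{m\ge1}e^{-m}m^{k+10}E(P)\le CE(P).$$

Substitution into Eq. (17) gives the upper bounds in Eq. (9).

## Appendix D: The worked examples

### D.1 Derivation of Eq. (6)

In Eq. (10), put $y_i(r)=\Lambda-|r-z_i|\ge2+\log j$. The density of $R$ is proportional to $\prod_i(1-e^{-y_i})$, which lies in $[1-e^{-2},1]$. Thus $p\ge1/2$ on $[0,1]$.

Given $R$, the $X_i$ are independent truncated exponentials with variances at most $1$, so $\mathcal K(v)\le|v|^2$. Their means are $g_i=h(y_i)$, where $h(y)=1-y/(e^y-1)$.

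For $y\ge2$ we have $h'(y)\ge(y-1)e^{-y}$ and $|h''(y)|\le Cye^{-y}$. Put $\epsilon=h'(\Lambda)$. Then $\epsilon\ge c\Lambda/j$, and $|h''(y_i)|\le C_0\epsilon$ for a universal $C_0$. As distributions on $(0,1)$,

$$g_i''=-2\epsilon\,\delta_{z_i}+h''(y_i).$$

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$ and $\int|\chi|\le1/C_0$. Let $\chi_v(r)=\sum_iv_i\,\chi(j(r-z_i))$. For any affine $\ell$, two integrations by parts give

$$\Big|\int_0^1(v\cdot g-\ell)\,\chi_v''\,dr\Big|\ge2\epsilon|v|^2-\frac\epsilon j\Big(\sum_i|v_i|\Big)^2\ge\epsilon|v|^2.$$

The bumps have disjoint supports, so $\int(\chi_v'')^2\le Cj^3|v|^2$. The Cauchy–Schwarz inequality yields $\mathcal G(v)\ge c\epsilon^2j^{-3}|v|^2$ for all $v\in\mathbb R^j$. Hence $\mu_j\ge c\Lambda^2/j^5$, which is Eq. (6).

### D.2 Derivation of Eq. (7)

Fix $r\in[z_l,2z_l]$ in Eq. (11). Then $a_m=0$ for $m>l$, and $a_m\ge1-2/(n\Lambda)\ge1/2$ for $m\le l$. Note also that

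$$\max\{x_i,\,2\Lambda a_i-x_i\}=\Lambda a_i+|x_i-\Lambda a_i|.$$

If the terms with $m\le l$ are omitted from the first sum in Eq. (11), the conditional law becomes a product measure $\Pi$ with the following factors.

- For $i<l$, we have $|X_i|\le5/n$.
- $X_l$ has density proportional to $e^{-|x-\Lambda a_l|}$ on a symmetric interval of half-width between $2\Lambda$ and $5\Lambda$. Thus $\mathbb E_\Pi(X_l-\Lambda)^2\le C$.
- For $i>l$, $X_i$ has density proportional to $e^{-(i-l+1)|x|}$ on a symmetric interval.

It follows that $\mathbb E_\Pi\sum_i|X_i|\le5+5\Lambda+\log n\le11\Lambda$. By Markov's inequality, $\sum_i|X_i|\le22\Lambda$ with probability at least $1/2$. On that event, every omitted term takes its minimum value $44\Lambda a_m$. The true conditional law is therefore bounded by $2\Pi$, and

$$\mathbb E\big[(v\cdot X-\Lambda v_l)^2\,\big|\,R=r\big]\le C\Big[\frac{|v|^2}{n}+\sum_{i\ge l}\frac{v_i^2}{(i-l+1)^2}\Big].$$

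Averaging over $\nu$ gives

$$\mathcal K(v)+\big\langle(v\cdot g-\Lambda v_l)^2\big\rangle_\nu\le C|v|^2/n.$$

Restrict $v$ to the $j$-dimensional subspace $\sum_lv_l=\sum_lv_lz_l=0$. Viewed as a function of $r$, the quantity $\Lambda v_l$ is then orthogonal in $L^2(\nu)$ to all affine functions, and its norm is $\Lambda|v|/\sqrt n$. Therefore $\sqrt{\mathcal G(v)}\ge(\Lambda-C)|v|/\sqrt n$, and $\mu_j\ge c\Lambda^2$.

It remains to bound the range. For every $r\in[0,1]$, we have $\int e^{-\phi}dx\le2^n$. Restricting the integral to the cube $|x_i|\le1/n$, and using $\log n\le\Lambda$, shows that it is also at least $e^{-Cn\Lambda}$. Thus $p\ge e^{-Cn\Lambda}$.

The density of $\nu$ is at most $(n\Lambda)^n\le e^{2n\Lambda}$. Taking $J$ to be this density divided by $p$, we have $\langle J\rangle=1$ and range at most $C_2n\Lambda$, for a universal $C_2$. The choice $\Lambda=T/(C_2n)$ is admissible when $T\ge Cj\log(ej)$, and it gives Eq. (7).

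### D.3 Derivation of the lower bounds in Eq. (9)

In Eq. (12), the density of $R$ is proportional to $e^{-\sum_ih_i}\in[e^{-1},1]$. Moreover, $\Sigma=\mathrm{Id}$ and $g_i=h_i+1$. The functions $h_i$ have disjoint supports, and

$$\langle h_i^2\rangle\ge c\,\delta^{(k+1)/2}\ge c\,n^{-(k+1)/(k-1)}.$$

Requiring $\sum_iv_ih_i$ to be orthogonal to all affine functions imposes at most $k+1$ linear conditions on $v$. On the remaining subspace, which has dimension at least $j$,

$$\mathcal G(v)\ge c\,n^{-(k+1)/(k-1)}\,\mathcal K(v).$$

Since $n=j+k+1$, the lower bounds follow.
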